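\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Polynomial-Time Estimation of Generic\\
$\ell_1$ Neural Nets at Nearly the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single hidden layer networks with $\ell_1$ bounded weights can be estimated from $n$ noisy observations in dimension $d$ with squared error of order $(\log d/n)^{1/2}$. Log-concave coupling was introduced with the aim of pairing such risk bounds with polynomial computation. For worst-case networks, this aim conflicts with the conjectured hardness of sparse parity.

We show that it can be met when the outer weights are generic. For tanh and related activations, and any $\delta>0$, we give an estimator that runs in time polynomial in $n$ and $d$ and has squared error $O((\log d/n)^{1/2-\delta})$. The inner weights are arbitrary, the width may grow as a power of $n/\log d$, and the model may be misspecified. The input distribution is unknown and may have dependent coordinates. It must be sub-Gaussian, with each coordinate retaining some randomness given the others.

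The estimator grows a dictionary by alternating convex fits with draws of an auxiliary random list of interactions. The proof combines a rigidity property of a single neuron with a bound, by Fisher information, on what the lists reveal about one outer weight.
\end{abstract}

\section{Introduction}
Much of the statistical appeal of neural networks comes from risk bounds that barely depend on the dimension. For inputs in $[-1,1]^d$ and networks with $\ell_1$ control on both layers, least squares has risk of order $(\log d/n)^{1/2}$ \cite{barron93,bk}. This is informative even when $d$ is far larger than $n$. However, the least squares problem is not convex, and the bound comes with no efficient algorithm.

McDonald and Barron \cite{mb1} proposed to close this gap by posterior sampling. They couple the neuron weights with an auxiliary random variable so that only log-concave densities need to be sampled, and they set the goal of obtaining efficient computation and risk control together. Their sequel \cite{mb2} establishes the coupling when the number of parameters is large. It also reports that the risk bounds, which hold for a discrete prior, could not be combined with the sampling guarantee.

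Some restriction on the target is needed, since these networks can represent sparse parities (Section \ref{parity}). That representation relies on exact cancellation among the outer weights. In this paper we show that, for a broad class of input distributions, such fine tuning is the only obstacle. For \emph{every} choice of inner weights, and all but a small fraction of outer weights, nearly the full statistical rate is attained in polynomial time. Our estimator is not a posterior mean, and we make no claim about sampling the posteriors of \cite{mb1}.

Earlier algorithms do not cover this setting. Kernel methods \cite{zlj,gk} need Euclidean norm bounds, and their guarantees are not polynomial on the cube. Polynomial regression, as in \cite{kw}, has an exponent that grows with the accuracy. Moment methods use a known score function \cite{jsa}, symmetric inputs \cite{gklw} or Gaussian inputs \cite{atv}, together with nondegenerate inner weights. For Gaussian inputs, fully polynomial algorithms have recently been found for ReLU networks with positive outer weights \cite{ddwz,zheng}, and a few negative weights are treated in \cite{fewneg}. These results use a number of observations at least polynomial in $d$. For ReLU networks with large weights, learning can remain hard after small perturbations \cite{dsv}.

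Closest in method is the work of Kalai, Samorodnitsky and Teng \cite{kst}, who grow monomials one variable at a time under a randomly biased product distribution. Related results treat juntas and index models under random biases \cite{ck,cmm} and staircase functions \cite{abm}, and the idea of growing interactions goes back at least to MARS \cite{mars}. Here the input distribution is not perturbed, and we have no orthogonal basis or score function for it. Each test for an interaction therefore depends on the dictionary found so far. That dictionary depends on the very outer weights whose randomness is meant to make the test succeed.

To break this circle we borrow a principle from \cite{mb1}: introduce an auxiliary random variable whose conditional distribution we design. In our case it is a random list of interactions, drawn so that it reveals little about any one outer weight. A second ingredient is that each neuron has clearly visible interactions of low order, and unions of a bounded number of these give a much more accurate dictionary. This lets the order double in each round, so that $O(\log\log n)$ rounds suffice.

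\section{Model Parameters and Auxiliary Random Lists}
\subsection{Model and Main Result}
Let $\psi$ be real analytic on $\mathbb R$. Assume that $\psi'$ extends to a meromorphic function on $\mathbb C$ with at least one pole, and with all poles on the imaginary axis. Examples are tanh, the logistic function, softplus, SiLU and arctan. Fix $W,V\ge1$, and scale $\psi$ so that $|\psi|\le1$ on $[-3W,3W]$. We observe $x_i$ and $y_i=f(x_i)+\varepsilon_i$ for $i\le n$, where
\begin{align}
f=f_0+\sum_{l=1}^K c_lh_l,\qquad h_l(x)=\psi(w_l\cdot x+b_l).
\end{align}
The inner weights are fixed and arbitrary, subject to $\|w_l\|_1\le W$ and $|b_l|\le W$. The fixed function $f_0$ accounts for misspecification and is arbitrary subject to $|f_0|\le V$. The pairs $(x_i,\varepsilon_i)$ are i.i.d., with $E[e^{s\varepsilon}|x]\le e^{V^2s^2/2}$ for all real $s$. The inputs have an unknown law $P$ on $[-1,1]^d$ with marginals $P_j$. For constants $\kappa\in(0,1]$ and $\Lambda\ge1$ we assume:
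\begin{enumerate}
\item[A1)] For each $j$, $\mathrm{Var}(x_j)\ge\kappa$, and the conditional law of $x_j$ given the other coordinates is at least $\kappa P_j$.
\item[A2)] $\|v\cdot(x-Ex)\|_{L^q}\le\Lambda\sqrt q\,\|v\|_2$ for all $v\in\mathbb R^d$, $q\ge2$.
\item[A3)] The outer weights are random, independent of the pairs $(x_i,\varepsilon_i)$, and satisfy $\sum_l|c_l|\le V$. Given the others, each $c_l$ has a density bounded by $\rho$.
\end{enumerate}
Conditions A1 and A2 hold for product laws with variances bounded below, and for any law whose density with respect to such a product is bounded above and below. They also hold for any sign vector satisfying A2 once its bits are flipped independently with a small constant probability.

Write $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_n$ for its empirical version, and
\begin{align}
m=n/\log(2d).
\end{align}
Running time counts real arithmetic operations, random draws, and evaluations of elementary functions and of $\psi$ and its derivatives.

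\begin{theorem}\label{main}
For each $\delta\in(0,1/8)$ there is a constant $C_\delta$, depending only on $\delta,\psi,\kappa,\Lambda,W,V$, and a randomized estimator $\hat f$, using only these quantities and the data, with the following properties. It runs in time $C_\delta(nd)^{C_\delta}$. With probability at least $1-C_\delta K\rho\,m^{-1/8+\delta}$ over the outer weights, the data and its own draws,
\begin{align}
\|\hat f-f\|^2\le\|f_0\|^2+C_\delta\left(\frac{\log(2d)}{n}\right)^{\frac12-\delta}.
\end{align}
\end{theorem}

Thus $\mathrm{poly}(K,\rho,1/\epsilon)\log(2d)$ observations suffice for excess error $\epsilon$. For example, take outer weights $\pm V/(2K)$ with any signs, and perturb each independently and uniformly by up to one percent. Then $\rho=O(K)$, and for small $\delta$ any width $K\le m^{1/17}$ is allowed. In Bayesian terms, the theorem applies under every prior for which A3 holds given the inner weights.

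\begin{remark}
The exponent $1/2$ cannot be improved when $d\ge n$. Take $x$ uniform on $\{\pm1\}^d$ and one tanh neuron whose outer weight in $[1/2,1]$ is revealed. As tanh is bi-Lipschitz on $[-1,1]$, the Fano argument for linear regression on the $\ell_1$ ball \cite{rwy} gives a lower bound of order $m^{-1/2}$.
\end{remark}

Below, $C$ denotes constants that depend only on $\psi,\kappa,\Lambda,W,V$, and not on $\delta$. We may assume that $m$ exceeds a constant depending on $\delta$ and that $K\le m$, since otherwise the error claim is trivial. Let $L_*$ be the largest power of two with $L_*\le\delta_1\log m$. Here $\delta_1\in(0,1)$ is small enough that each of the finitely many factors $e^{CL}$ below is at most $m^{\delta/3}$ for $L\le2L_*$.

\subsection{Dictionaries and Interactions}
By Cauchy's estimate there is $B\ge1$ such that all the functions $\psi_k=\psi^{(k)}/(k!B^k)$ are bounded by one on $[-3W,3W]$. Put $D=2WB$. For an accuracy parameter $a\ge1$, let
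\begin{align}
A=A(a)=\lceil8B^2\Lambda^2We^{2(a+2)}\rceil.\label{Adef}
\end{align}
For an integer $L\ge1$, an \emph{atom of type $(a,L)$} is a function
\begin{align}
g(x)=\psi_k(u\cdot x+b)\,x_{j_1}\cdots x_{j_r},\quad0\le r\le k<L,\label{atom}
\end{align}
where $u\in(AL)^{-1}\mathbb Z^d$, $\|u\|_1\le W$, $b\in e^{-AL}\mathbb Z$ and $|b|\le2W$. Its \emph{support} consists of the support of $u$ and the indices $j_i$, and has size at most $2WAL$. Atoms are bounded by one.

Both $u$ and the monomial are described by multisets of $O(L)$ signed coordinates. Hence, for fixed $a$, there are $(2d)^{O(L)}$ atoms in all, and $e^{O(L)}$ atoms supported in a given set of size $O(L)$.

Given a list $\xi$ of sets of coordinates, the dictionary $\mathcal D_{a,L}(\xi)$ consists of the atoms of type $(a,L)$ whose support is covered by at most $N$ sets, each a singleton or a member of $\xi$. The constant $N=N(a)$ is fixed in Lemma \ref{approx}. For a combination $p_\theta=\sum_g\theta_gg$ we call $\|\theta\|_1$ its \emph{weight}.

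Let $x'$ have law $\prod_jP_j$, independently of $x\sim P$. Let $x^U$ be $x$ with the coordinates in $U$ taken from $x'$, and let $P^U$ be its law. Condition A1 says that $P\ge\kappa P^{\{j\}}$. Resampling a coordinate preserves inequalities between measures, so
\begin{align}
P\ge\kappa^{|U|}P^U.\label{dom}
\end{align}
The interaction of a function $g$ on a set $T$ is
\begin{align}
\Delta_Tg(x,x')=2^{-|T|}\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(x^U),
\end{align}
and we put $|g|_T^2=E(\Delta_Tg)^2$. By (\ref{dom}) and the triangle inequality,
\begin{align}
|g|_T\le\kappa^{-|T|/2}\|g\|.\label{semi}
\end{align}

For $|T|\le L_*$ there is an empirical version. Form $\lfloor n/(L_*+1)\rfloor$ disjoint blocks of $L_*+1$ observed inputs. In each block take $x$ to be the first input. For the $r$th smallest element $j$ of $T$, take $x'_j$ from input $r+1$. The blocks give independent copies of $\Delta_Tg$, and $|g|_{T,n}$ denotes their root mean square. For an atom, this vanishes unless $T$ lies in its support.

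\subsection{The Auxiliary Lists}
Let $a_0=C_1+\frac12\log(1/\kappa)+3$, with $C_1$ from Lemma \ref{visible}. Define
\begin{align*}
\alpha_L&=e^{-a_0L},&\lambda_L&=\alpha_L^2D^{-2L}4^{-WA(a_0)L},\\
\mu&=m^{-1/8}\sqrt{\log m},&\Theta&=\{2^s\mu:s=0,\dots,\lceil\log_2m\rceil\}.
\end{align*}
If $\|y\|_n>5V$ we stop and output zero. Otherwise we proceed in rounds. A round at level $L$ takes a list $\xi$ and computes a minimizer $\hat p$, over the dictionary $\mathcal D_{a_0,L}(\xi)$, of the convex criterion
\begin{align}
\tfrac12\|y-p_\theta\|_n^2+\tfrac12\lambda_LQ(p_\theta)+\mu\|\theta\|_1,\label{lasso}
\end{align}
where $Q(p)=\sum_{1\le|T|\le L}|p|_{T,n}^2$. This is a form of the elastic net \cite{zh}. Put $Y_T=|\hat p|_{T,n}$ for $1\le|T|\le L$. Comparison with $\theta=0$ gives
\begin{align}
\|\hat\theta\|_1\le C/\mu,\qquad\sum_TY_T^2\le C/\lambda_L.\label{basic}
\end{align}

For a threshold $\tau\in\Theta$, the next list includes each $T$ independently with probability $\sin^2\phi_T$, where
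\begin{align}
\phi_T=\frac\pi2\min\{1,(Y_T/\tau-1)_+\}.\label{phi}
\end{align}
So $T$ is always included if $Y_T\ge2\tau$, and never if $Y_T\le\tau$. By (\ref{basic}), each list has at most $m$ members, and the largest threshold gives the empty list.

We start from the empty list and run rounds at levels $L=1,2,4,\dots,L_*$, branching over all $\tau\in\Theta$ in every round. This produces a tree with
\begin{align}
|\Theta|^{O(\log\log m)}=m^{o(1)}\label{tree}
\end{align}
nodes. Let $\xi_*$ be the union of the lists at its leaves. The estimator is a greedy fit over a dictionary built from $\xi_*$, and is given in Section \ref{greedy}.

\section{The Interactions of a Single Neuron}
Fix $h(x)=\psi(w\cdot x+b)$ with $\|w\|_1\le W$ and $|b|\le W$. Define the cost of a coordinate and of a set at level $L$ by
\begin{align}
\gamma_L(j)=1+\log_+\frac1{L|w_j|},\quad\gamma_L(S)=\sum_{j\in S}\gamma_L(j),
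\end{align}
with infinite cost if $w_j=0$. Let $k_0,C_0$ be the constants of Lemma \ref{analytic}. Call $T$ an \emph{$L$-witness} of $h$ if $|T|\ge k_0$, $\gamma_L(T)\le L$, and at least $C_0|T|$ coordinates outside $T$ have cost at most $L/|T|$ each. An $L$-witness has at most $L$ elements. The number of $L$-witnesses is at most
\begin{align}
\sum_Te^{L-\gamma_L(T)}\le e^L\prod_j(1+L|w_j|)\le e^{(1+W)L}.\label{count}
\end{align}

\subsection{Witnesses Are Visible}
The first lemma says that no average of bounded shifts of $\psi^{(k)}$ can be very small at many separated points. This is why the inner weights and biases need no randomness.

\begin{lemma}\label{analytic}
Let $R=2W$. There are positive integers $k_0,C_0$, depending only on $\psi$ and $W$, such that the following holds for $k\ge k_0$ and $q=C_0k$. Let $Z$ be a random variable in $[-R,R]$, and put $G(s)=E\psi^{(k)}(s+Z)/k!$. If $s_0<\dots<s_q$ lie in $[-R,R]$ and have gaps at least $\sigma$, then
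\begin{align}
\max_i|G(s_i)|\ge e^{-Ck}(k\sigma)^q.
\end{align}
\end{lemma}
\begin{proof}
The poles of $\psi'$ are symmetric about the real line and avoid it. Let $\mathrm i\omega$ be the pole with the smallest $\omega>0$. Let $\Omega$ be the simply connected union of the two rectangles
\begin{align*}
&\{|\mathrm{Re}\,s|<R+2,\ |\mathrm{Im}\,s|<\omega/2\},\\
&\{R+\tfrac12<\mathrm{Re}\,s<R+2,\ 0<\mathrm{Im}\,s<2\omega\}.
\end{align*}
The closure of $\Omega+[-R,R]$ is compact and contains no pole. By Cauchy's estimate, $G$ is holomorphic with $|G|\le e^{Ck}$ on $\Omega$.

Next we bound $G$ from below at $s_*=R+1+\mathrm i\omega$. Here $s_*+Z=\mathrm i\omega+t$ with $t\in[1,2R+1]$. On the disc of radius $4R+4$ about $\mathrm i\omega$, write $\psi'$ as a finite sum of principal parts and a holomorphic remainder. Let $\beta(s-\mathrm i\omega)^{-r}$ be the leading term at $\mathrm i\omega$. Then, uniformly in $t$,
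\begin{align*}
\frac{\psi^{(k)}(\mathrm i\omega+t)}{(k-1)!}
=\frac{\beta(-1)^{k-1}}{t^{k+r-1}}\binom{k+r-2}{r-1}\big(1+O(1/k)\big).
\end{align*}
Indeed, the lower order terms at $\mathrm i\omega$ are smaller by a factor $O(1/k)$. The other poles, being on the imaginary axis, are farther from $\mathrm i\omega+t$ than $\mathrm i\omega$ is, by a factor bounded away from one. The same is true of the boundary of the disc, so the remaining contributions are exponentially smaller. The leading term has the same argument for every $t$. Averaging over $Z$ therefore gives $|G(s_*)|\ge e^{-Ck}$ for $k\ge k_0$.

Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(s_*)=0$. On $[-R,R]$ we have $0<|\varphi|\le r_0<1$ and $|\varphi(s)-\varphi(s')|\ge r_1|s-s'|$, for constants $r_0,r_1>0$. Put $F=G\circ\varphi^{-1}$, $z_i=\varphi(s_i)$ and
\begin{align*}
\mathcal B(z)=\prod_{i=0}^q\frac{z-z_i}{1-\bar z_iz}.
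\end{align*}
Integrating $F(z)/(z\mathcal B(z))$ over circles of radius tending to one gives
\begin{align*}
\left|\frac{F(0)}{\mathcal B(0)}+\sum_i\frac{F(z_i)}{z_i\mathcal B'(z_i)}\right|\le e^{Ck}.
\end{align*}
We have $|\mathcal B(0)|\le r_0^q$, $|\mathcal B(0)|\le|z_i|$, and
$|\mathcal B'(z_i)|\ge(r_1\sigma/2)^q\,i!\,(q-i)!$. Consequently
\begin{align*}
e^{-Ck}\le e^{Ck}r_0^q+\frac1{q!}\left(\frac4{r_1\sigma}\right)^q\max_i|G(s_i)|.
\end{align*}
Choose $C_0$ so that the first term on the right is at most half the left side. The claim follows from $q!\ge(k/e)^q$.
\end{proof}

\begin{lemma}\label{visible}
There is $C_1>0$, depending only on $\psi,W,\kappa$, such that $|h|_T\ge e^{-C_1L}$ for every $L$-witness $T$ of $h$.
\end{lemma}
\begin{proof}
Let $k=|T|$ and $q=C_0k$. Choose $U=\{j_1,\dots,j_q\}$, disjoint from $T$, with each cost at most $L/k$. For $j\in T\cup U$ draw $z_j,z_j'$ from $P_j$, independently of each other and of $x$.

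For $0\le i\le q$, let $x^{(i)}$ agree with $z'$ on $j_1,\dots,j_i$, with $z$ on the rest of $T\cup U$, and with $x$ elsewhere. Each $x^{(i)}$ has law $P^{T\cup U}$ and is independent of $(z'_j)_{j\in T}$. By (\ref{dom}),
\begin{align}
|h|_T^2\ge\frac{\kappa^{k+q}}{q+1}\,E\max_i\big(\Delta_Th(x^{(i)},z')\big)^2.\label{hybrid}
\end{align}

The variable $(z_j'-z_j)^2$ is at most $4$ and has mean at least $2\kappa$, so it is at least $\kappa$ with probability at least $\kappa/4$. Put $t_j=w_j(z_j'-z_j)$. By symmetry, with probability at least $(\kappa/8)^{k+q}$, every $j\in T\cup U$ satisfies
\begin{align*}
t_j\ge\sqrt\kappa\,|w_j|\ge\sqrt\kappa\,e^{-\gamma_L(j)}/L.
\end{align*}
Fix such an outcome. The points $s_i=w\cdot x^{(i)}+b$ lie in $[-2W,2W]$ and increase with gaps at least $\sigma=\sqrt\kappa\,e^{-L/k}/L$. Writing each difference as an integral,
\begin{align*}
\Delta_Th(x^{(i)},z')=2^{-k}k!\Big(\prod_{j\in T}t_j\Big)G(s_i).
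\end{align*}
Here $G$ is as in Lemma \ref{analytic}, with $Z$ a sum of independent uniform variables on the intervals $[0,t_j]$, $j\in T$. It does not depend on $i$.

Since $k\le L$ and $(k/L)^k\ge e^{-L}$, we have
\begin{align*}
k!\prod_{j\in T}t_j&\ge(\sqrt\kappa/e)^k(k/L)^ke^{-L}\ge e^{-CL},\\
(k\sigma)^q&=\kappa^{q/2}(k/L)^{C_0k}e^{-C_0L}\ge e^{-CL}.
\end{align*}
Lemma \ref{analytic} and (\ref{hybrid}) complete the proof.
\end{proof}

\subsection{Witnesses Generate an Accurate Dictionary}
In the next lemma the accuracy $a$ is arbitrary, while $C_1$ above is fixed. The approximation error can thus be made much smaller than the interactions that are to be detected next.

\begin{lemma}\label{approx}
For each $a\ge1$ there is a constant $N(a)$ with the following property. Suppose that $L=1$, or that $L$ is even and $\xi$ contains every $(L/2)$-witness of $h$. Then some combination $p_*$ of atoms in $\mathcal D_{a,L}(\xi)$ has weight at most $D^L$ and satisfies
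\begin{align}
\|h-p_*\|\le e^{-aL}.
\end{align}
\end{lemma}
\begin{proof}
We first build $p_*$ from atoms whose supports have cost $O(L)$, and then cover these supports.

Let $M=AL$ and $\epsilon=e^{-(a+2)L}$. Obtain $u$ by rounding each $w_j$ toward zero to a multiple of $1/M$. Then $v=w-u$ satisfies $|v_j|\le\min\{|w_j|,1/M\}$. Put $z=x-Ex$ and $s=v\cdot z$. Obtain $b'$ by rounding $b+v\cdot Ex$ toward zero to a multiple of $e^{-M}$. This last rounding changes $h$ by at most $Be^{-M}\le\epsilon$. By Taylor's theorem,
\begin{align}
\Big|h-\sum_{k<L}\psi_k(u\cdot x+b')(Bs)^k\Big|\le\epsilon+|Bs|^L.\label{taylor}
\end{align}

For $v_j\ne0$ let $n_j=\lfloor\log(1/(M|v_j|))\rfloor\ge0$, and define $s(\zeta)=\sum_jv_j\zeta^{n_j}z_j$. For complex $|\zeta|\le e^{1/2}$ we have $\sum_j|v_j\zeta^{n_j}|^2\le\sum_j|v_j|/M\le W/M$. Apply A2 to the real and imaginary parts and use (\ref{Adef}). For $1\le k\le L$ this gives
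\begin{align}
\|(Bs(\zeta))^k\|\le\big(2B\Lambda\sqrt{2kW/M}\big)^k\le e^{-(a+2)k}.\label{moment}
\end{align}
Taking $\zeta=1$, the right side of (\ref{taylor}) has norm at most $2\epsilon$.

Expand $(Bs)^k$ as a sum over tuples $(j_1,\dots,j_k)$. The terms with $\sum_in_{j_i}=r$ add up to the coefficient of $\zeta^r$ in $(Bs(\zeta))^k$. By Cauchy's formula and (\ref{moment}), this coefficient has norm at most $e^{-(a+2)k}e^{-r/2}$. Delete all terms with $r>2(a+2)L$. Summing over $k\ge1$ and these $r$, the deletion changes the sum in (\ref{taylor}) by at most $\epsilon$ in norm.

Call the result $p_*$. Then $\|h-p_*\|\le3\epsilon\le e^{-aL}$. Expanding each $z_j=x_j-Ex_j$ writes $p_*$ as a combination of atoms with weight at most $\sum_{k<L}(2WB)^k\le D^L$. A coordinate in the support of $u$ costs at most $1+\log A$, and one with $v_j\ne0$ costs at most $2+\log A+n_j$. So the support $S$ of each atom used satisfies
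\begin{align*}
\gamma_L(S)\le A'L,\quad A'=2WA(2+\log A)+2(a+2).
\end{align*}

If $L=1$, then $S$ is covered by at most $A'$ singletons. Otherwise put $L'=L/2$ and $A''=4A'$. As $\gamma_{L'}\le2\gamma_L$, we have $\gamma_{L'}(S)\le A''L'$. Assume $S$ is nonempty, let $H=2A''+2C_0+2$, and give $j\in S$ the load
\begin{align*}
\gamma_{L'}(j)/L'+H/|S|.
\end{align*}
The total load is at most $A''+H$. Make each element of load above $1/2$ a singleton. Pack the others in turn into groups of load at most one, so that all groups but the last have load above $1/2$. This gives at most $2(A''+H)+1$ parts.

A packed group $T$ has $\gamma_{L'}(T)\le L'$ and $|T|\le|S|/H$. By Markov's inequality, at least half the elements of $S$ have cost at most $2A''L'/|S|\le L'/|T|$ at level $L'$. At least $|S|/2-|T|\ge C_0|T|$ of these lie outside $T$. Hence $T$ is an $L'$-witness unless $|T|<k_0$, in which case we split it into singletons. The choice $N=k_0\lceil2(A''+H)+1\rceil$ suffices.
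\end{proof}

\section{The Dependence of the Lists on an Outer Weight}
Let $\mathcal A$ consist of $h_1,\dots,h_K$, the atoms of type $(a_0,L)$ for $L\le L_*$, and the atoms of type $(1/\delta_1,2L_*)$. Let $\mathcal E$ be the event that $\|\varepsilon\|_n\le2V$ and that, for all $g,g'\in\mathcal A$ and $1\le|T|\le L_*$,
\begin{align*}
|\langle g,g'\rangle_n-\langle g,g'\rangle|&\le\mu^4,\\
|\langle g,g'\rangle_{T,n}-\langle g,g'\rangle_T|&\le\mu^4,\\
|\langle f_0+\varepsilon,g\rangle_n-\langle f_0,g\rangle|&\le\mu^4.
\end{align*}
The inner products are those of the corresponding norms and seminorms. There are at most $\exp(C_\delta\log m\log(2d))$ such inequalities. Since $\mu^4=(\log m)^2/\sqrt m$, Hoeffding's inequality bounds the failure probability of each by $2\exp(-(\log m)^3\log(2d)/C)$. With Chebyshev's inequality for $\|\varepsilon\|_n^2$,
\begin{align}
\Pr(\mathcal E^c)\le C/m.\label{event}
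\end{align}
On $\mathcal E$, every combination $g$ of elements of $\mathcal A$ with weight at most $H$ satisfies
\begin{align}
\big|\|g\|_n^2-\|g\|^2\big|\le H^2\mu^4,\quad
\big||g|_{T,n}^2-|g|_T^2\big|\le H^2\mu^4.\label{transfer}
\end{align}

The event $\mathcal E$ does not involve the outer weights. In the next two subsections we fix $l$, condition on inputs and noise for which $\mathcal E$ holds, and condition on all outer weights except $c=c_l$. With $h=h_l$, the response vector is then
\begin{align*}
y(c)=y^0+ch
\end{align*}
for a fixed $y^0$. The density of $c$ is at most $\rho$, and $\|y(c)\|_n\le5V$ for all $c\in[-V,V]$.

\subsection{The Penalized Fit}
The current dictionary may fit $y^0$ very poorly. Nevertheless, as $c$ varies, the fit moves almost exactly in the direction $h$.

\begin{lemma}\label{response}
Fix a level $L\le L_*$ and a list $\xi$ satisfying the hypothesis of Lemma \ref{approx}. Let $Y_T(c)$ be computed from $\xi$ and $y(c)$. For $c,c'\in[-V,V]$,
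\begin{align}
\sum_T\big(Y_T(c)-Y_T(c')\big)^2\le(c-c')^2/\lambda_L.\label{lip}
\end{align}
Moreover, for each $L$-witness $T$ of $h$ and each $\tau\ge\mu$, the set $\{c:Y_T(c)<4\tau\}$ lies in an interval $I_{T,\tau}\subseteq[-V,V]$ of length at most $\tau e^{CL}$.
\end{lemma}
\begin{proof}
Let $Jp$ collect the sample values of $p$ and of all the $\sqrt{\lambda_L}\,\Delta_Tp$, in a Euclidean space normed so that $\|Jp\|^2=\|p\|_n^2+\lambda_LQ(p)$. Then (\ref{lasso}) equals $\frac12\|(y,0)-Jp_\theta\|^2+\mu\|\theta\|_1$. At a minimizer, the inner product of the residual with $Jg$ is $\mu$ times a subgradient of $|\cdot|$ at $\hat\theta_g$.

Put $t=c-c'$, and let $p=\hat p_c-\hat p_{c'}$ be the difference of the fits. The difference of the residuals is $r=t(h,0)-Jp$. Subgradients of $|\cdot|$ are monotone and bounded by one, so
\begin{align*}
\langle r,Jp\rangle\ge0,\qquad|\langle r,Jg\rangle|\le2\mu
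\end{align*}
for every $g$ in the dictionary. The first inequality gives $\|Jp\|\le|t|\,\|h\|_n\le|t|$, which proves (\ref{lip}). It also shows that $Y_T(c)$ does not depend on the choice of minimizer.

Take $p_*$ from Lemma \ref{approx} with $a=a_0$. An atom has $Q(g)\le4^{WA(a_0)L}$, so $\lambda_LQ(p_*)\le\alpha_L^2$. By (\ref{transfer}) and the choice of $L_*$, we have $\|h-p_*\|_n^2\le2\alpha_L^2$. Thus $\|(h,0)-Jp_*\|^2\le3\alpha_L^2$, and
\begin{align*}
\|r\|^2&\le t\langle r,(h,0)\rangle\\
&=t\langle r,Jp_*\rangle+t\langle r,(h,0)-Jp_*\rangle\\
&\le2|t|\mu D^L+\tfrac32t^2\alpha_L^2+\tfrac12\|r\|^2.
\end{align*}
Using $4|t|\mu D^L\le t^2\alpha_L^2+4\mu^2D^{2L}/\alpha_L^2$, we obtain
\begin{align*}
\|th-p\|_n^2\le\|r\|^2\le4t^2\alpha_L^2+\mu^2e^{CL}.
\end{align*}

By (\ref{basic}), $th-p$ has weight at most $C/\mu$, so each use of (\ref{transfer}) for it costs $C\mu^2$. Pass to the population norm, apply (\ref{semi}), and pass back to the sample. With $\nu=e^{-C_1L}$, the definition of $a_0$ gives
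\begin{align*}
|th-p|_{T,n}&\le2|t|\kappa^{-L/2}\alpha_L+\mu e^{CL}\\
&\le|t|\nu/4+\mu e^{CL}.
\end{align*}
Lemma \ref{visible} and (\ref{transfer}) give $|h|_{T,n}\ge\nu/2$. Hence
\begin{align*}
Y_T(c)+Y_T(c')\ge|p|_{T,n}\ge|t|\nu/4-\mu e^{CL}.
\end{align*}
If both terms on the left are below $4\tau$, then $|t|\le\tau e^{CL}$.
\end{proof}

\subsection{The Information in the Lists}
For a fixed input list, Lemma \ref{response} says that few values of $c$ can hide a witness. The actual input list depends on $c$, and there are far too many lists for a union bound. We replace the number of lists by the Shtarkov sum of universal coding \cite{shtarkov}. Its logarithm is also known as maximal leakage \cite{iwk}, and its link with Fisher information is classical \cite{rissanen}. The use of randomization to limit the effect of adaptive choices follows \cite{dwork}.

\begin{lemma}\label{shtarkov}
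In the setting of Lemma \ref{response}, let $\Pi_{\tau,c}$ be the law of the list drawn at threshold $\tau$. For every interval $I\subseteq[-V,V]$,
\begin{align}
\sum_{\xi'}\sup_{c\in I}\Pi_{\tau,c}(\xi')\le1+\frac{\pi|I|}{\tau\sqrt{\lambda_L}}.
\end{align}
\end{lemma}
\begin{proof}
The vector $\sqrt{\Pi_{\tau,c}}$ is the tensor product of the unit vectors $(\cos\phi_T,\sin\phi_T)$. These are Lipschitz in $c$, and each is orthogonal to its own derivative. Therefore $\|\partial_c\sqrt{\Pi_{\tau,c}}\|_2=\|\partial_c\phi\|_2$ for almost every $c$. By Cauchy--Schwarz, (\ref{phi}) and (\ref{lip}),
\begin{align}
\sum_{\xi'}|\partial_c\Pi_{\tau,c}(\xi')|\le2\|\partial_c\phi\|_2\le\frac{\pi}{\tau\sqrt{\lambda_L}}.\label{fisher}
\end{align}
Bound each supremum by the value at one fixed point of $I$ plus the integral over $I$ of the absolute derivative, and sum.
\end{proof}

On the interval $I_{T,\tau}$ this bound is $e^{CL}$, however small $\tau$ is. We exploit this by following the branch whose threshold matches the size of the weakest witness.

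\begin{lemma}\label{capture}
The conditional probability that $\xi_*$ misses some $L_*$-witness of $h$ is at most $C_\delta\,\rho\,m^{-1/8+\delta}$.
\end{lemma}
\begin{proof}
Define a path down the tree, for the analysis only. At level $L$, if $h$ has no $L$-witness, follow the largest threshold. Otherwise let $Y$ be the minimum of $Y_T$ over the $L$-witnesses. If $Y<2\mu$, declare failure and stop. If not, follow the $\tau\in\Theta$ with $2\tau\le Y<4\tau$.

When there is no failure, the new list contains every $L$-witness. So Lemmas \ref{response} and \ref{shtarkov} apply at every node that the path reaches, and it suffices to bound the probability of failure.

Let $\Gamma_L(\xi|c)$ be the probability, given $c$, that the path reaches level $L$ with input list $\xi$. Put
\begin{align*}
Z_L=\sum_\xi\sup_{c\in[-V,V]}\Gamma_L(\xi|c),
\end{align*}
so that $Z_1=1$. Fix a list $\xi$ that the path can reach at level $L$. The chosen threshold is then a function of $c$. If there are $L$-witnesses and $\tau$ is chosen, then $c\in I_{T,\tau}$ for some witness $T$. The probability of moving on to $\xi'$ is thus at most
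\begin{align*}
\sum_{\tau\in\Theta}\ \sum_{\text{witnesses }T}1\{c\in I_{T,\tau}\}\,\Pi_{\tau,c}(\xi').
\end{align*}
Take the supremum over $c$ and sum over $\xi'$. By (\ref{count}) and Lemmas \ref{response} and \ref{shtarkov}, the result is at most $|\Theta|e^{CL}$. If there are no witnesses, the next list is empty and the corresponding sum is one. In both cases,
\begin{align}
Z_{2L}\le|\Theta|e^{CL}Z_L.
\end{align}
The levels sum to less than $2L_*$. By (\ref{tree}), $Z_L\le m^{\delta/3+o(1)}$ for all $L\le L_*$.

From a given list $\xi$, failure at level $L$ requires $c$ to lie in one of the intervals $I_{T,\mu}$. By (\ref{count}), their total length is at most $\mu e^{CL}$. Integrating $\Gamma_L(\xi|c)$ against the density of $c$ over these intervals and summing over $\xi$ gives
\begin{align*}
\Pr(\text{failure at level }L)\le\rho\,\mu\,e^{CL}Z_L.
\end{align*}
Summing over the $O(\log\log m)$ levels proves the lemma.
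\end{proof}

\subsection{Connections with Sparse Parity}\label{parity}
We explain why a condition like A3 is needed, using a standard construction. Let $x$ be uniform on $\{\pm1\}^d$, let $|S|=k\ge k_0$, and write $\chi_S(x)=\prod_{j\in S}x_j$. Substituting $s_jx_j$ for $s_j$ shows that
\begin{align*}
2^{-k}\!\!\sum_{s\in\{\pm1\}^S}\!\!\chi_S(s)\,\psi\Big(b+\frac1k\sum_{j\in S}s_jx_j\Big)=\beta\,\chi_S(x).
\end{align*}
Here $\beta$ is $k^{-k}$ times an average of shifts of $\psi^{(k)}$ at $b$. By Lemma \ref{analytic} it is nonzero for some $b\in[-1,1]$, and it does not depend on $d$. The left side is a network of width $K=2^k$.

Given labels $y^\circ$ equal to $\chi_S(x)$ flipped with probability $1/4$, the responses $2\beta y^\circ+N(0,1)$ follow our model with $V=3$, apart from A3. Now perturb each outer weight uniformly by at most $1/(10K\sqrt n)$, so that $\rho=5K\sqrt n$. Because of the Gaussian noise, this changes the law of the data by less than $1/10$ in total variation.

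Suppose a polynomial-time estimator had error tending to zero in probability as $m\to\infty$, for each fixed $K$ and this $\rho$. Take $n=d$. The sign of $\hat f/\beta$ would agree with $\chi_S$ on nearly all inputs, and flipping one bit at a time at random inputs would reveal $S$. Noisy $k$-sparse parities would then be learned in time $O_k(d^C)$, with $C$ independent of $k$. This is conjectured to be impossible, and known algorithms take time $d^{\Omega(k)}$ \cite{valiant}. Under that conjecture, neither the randomness of the outer weights nor the polynomial dependence of $n$ on $\rho$ can be removed.

\section{Greedy Fit for Neural Networks}\label{greedy}
Let $a=1/\delta_1$, $L=2L_*$ and $H=VD^L$. Then $e^{-aL}\le1/m$ and $H\le Vm^{\delta/3}$. Let $\mathcal F$ be the set of combinations of atoms in $\mathcal D_{a,L}(\xi_*)$ with weight at most $H$.

Starting from $p_0=0$, run the relaxed greedy recursion \cite{jones,barron93}
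\begin{align}
p_{t+1}=\frac{t}{t+2}\,p_t+\frac{2}{t+2}\,Hg_t,
\end{align}
where $g_t$ is the signed atom of this dictionary that maximizes $\langle y-p_t,g\rangle_n$. This is the Frank--Wolfe method. After $t$ steps, $\|y-p_t\|_n^2$ is within $CH^2/t$ of its minimum over $\mathcal F$ \cite{jaggi}. We stop when this bound is at most $1/m$ and call the result $\hat f$.

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{event}), Lemma \ref{capture} and a union bound, the following holds outside an event of probability at most $C/m+C_\delta K\rho\,m^{-1/8+\delta}$: the event $\mathcal E$ occurs, and $\xi_*$ contains every $L_*$-witness of every $h_l$. Since $\rho\ge1/(2V)$, the first term is absorbed by the second.

Applying Lemma \ref{approx} to each neuron then gives $p^\circ\in\mathcal F$ with $\|p^\circ-\sum_lc_lh_l\|\le V/m$. On $\mathcal E$, every $p\in\mathcal F$ satisfies
\begin{align*}
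\big|\|p\|_n^2-2\langle y,p\rangle_n-\|p\|^2+2\langle f,p\rangle\big|\le CH^2\mu^4.
\end{align*}
Comparing $\hat f$ with $p^\circ$,
\begin{align*}
\|\hat f-f\|^2&\le(\|f_0\|+V/m)^2+CH^2\mu^4+1/m\\
&\le\|f_0\|^2+C_\delta\,m^{-1/2+\delta}.
\end{align*}

It remains to bound the time. The tree has $m^{o(1)}$ nodes, and every list, including $\xi_*$, has at most $m^2$ members. Each dictionary is obtained from at most $(m^2+d+1)^N$ unions of size $O(\log m)$, each carrying $m^{O(1)}$ atoms. Each atom contributes to $m^{O(1)}$ terms of $Q$. So every instance of (\ref{lasso}), and the greedy fit, has polynomial size.

Exact minimization of (\ref{lasso}) is not required. The quadratic part has polynomially bounded curvature, and by (\ref{basic}) the minimizers have polynomially bounded norm. Proximal gradient descent \cite{bt} therefore finds, in polynomial time, a point $p$ whose criterion is within $m^{-6}$ of the minimum. Convexity gives $\frac12\lambda_LQ(p-\hat p)\le m^{-6}$.

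Apply the calculation (\ref{fisher}) along the segment between the exact and the computed vectors $(Y_T)$. The law of the next list changes by at most $C m^{-3}/(\mu\sqrt{\lambda_L})\le m^{-2}$ in total variation, and the list still has at most $m$ members. Over the whole tree this adds at most $1/m$ to the failure probability.
\end{proof}

\begin{remark}
Up to a constant factor, the atom (\ref{atom}) is a $k$th partial derivative of $\psi(u\cdot x+b)$ in $(u,b)$. It is thus a uniform limit of finite differences with $2^k\le m$ neurons. So $\hat f$ can be output as an ordinary single hidden layer network of polynomial width, although with large outer weights.
\end{remark}

\section{Future Work}
For generic outer weights, Theorem \ref{main} provides the combination of polynomial computation and risk control sought in \cite{mb1,mb2}. Several questions remain. The exponent of the running time is large and grows as $\delta$ decreases, so the algorithm is not yet practical. The exponent $1/8$ in the failure probability is unlikely to be sharp, as Section \ref{parity} only places a barrier at $1/2$. The proof uses analyticity and does not cover the squared ReLU. Finally, we do not know whether generic networks can be estimated in polynomial time under every input distribution on the cube.

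\end{document}
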